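# Parallel Outcomes on Unknown Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcomes that are independent given an exposure and an unmeasured confounder can reveal the confounder within each exposure level, but not how its values correspond across levels. For a continuous confounder, the existing remedy assumes that exposure and confounder are additive on a known scale and that the confounder's contribution is bounded on one side. We ask whether the scale needs to be known. For a scalar confounder and a continuous exposure, we show that it does not. If each outcome is additive on its own unknown scale and two outcomes respond to the exposure throughout its range, then all potential outcome distributions are identified outside an explicit list of exceptional families. With three distinct outcomes and analytic, unbounded confounding, we obtain a necessary and sufficient condition. Identification fails exactly when the confounder enters all outcomes through the same function, as it does in linear structural equation models. Neither negative controls nor sparsity are required.

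*Keywords:* Causal inference; Latent confounding; Nonparametric identification; Unknown link function; Web geometry.

## 1 Introduction

Most methods for unmeasured confounding rely on some causal effect being zero. An instrument has no direct effect on the outcome, a negative control outcome does not respond to the exposure (Miao et al., 2018), and sparsity methods assume that many outcomes do not respond (Wang et al., 2017). Zhou et al. (2020) proposed a framework in which every outcome may respond. They call outcomes *parallel* if they are independent given the exposure $X$ and a latent confounder $U$.

Identification in this framework has two steps. One first recovers the latent structure within each level of $X$, and then matches the values of $U$ across levels. For categorical $U$, Zhou et al. match values by their order, which involves no choice of scale. For continuous $U$, order is not enough: the conditional rank $F(U\mid X)$ preserves all orderings and explains the data with no confounding at all. Their Condition S4 therefore requires one outcome to be additive in $U$ and $X$ after a *known* link function, and requires the term in $U$ to be *bounded* above or below. The matching is read off at that bound. The linear Gaussian model has no such bound, and they treat it separately using sparsity.

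In this paper, we ask whether the link can be left unknown if additivity, like conditional independence, is imposed on all outcomes symmetrically. The question matters because two links can fit the same data exactly and give different causal effects; see Remark 1. We show that such ambiguity is confined to a few explicit families (Theorem 1). When the confounding is unbounded and there are three distinct outcomes, the only analytic exception is the model in which all outcomes share one function of $U$ (Theorem 2).

For example, let three outcomes have Gaussian errors and means
$$F_1\{u+b_1(x)\},\qquad F_2\{u+u^3+b_2(x)\},\qquad F_3\{u+b_3(x)\},\qquad u\in\mathbb R,$$
where the functions are analytic, $F_j'\neq0$, and $b_1,b_2$ are not constant. The causal effects are identified even though the analyst knows none of the links, the dose–response curves or the functions of $u$. If the term $u^3$ is deleted, not even their signs are identified.

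Besides Zhou et al. (2020), the closest work is Deaner (2023), which also builds on the spectral method of Hu and Schennach (2008). Deaner matches latent values through a proxy unrelated to the exposure given $U$, and studies partial identification under rank invariance when there is none. Guo et al. (2025) review these methods, and Saha et al. (2026) treat categorical confounders. In linear factor models, Zheng et al. (2023) bound the effects and sharpen the bounds with negative controls. Additivity on an unknown scale is classical when both arguments are observed (Luce and Tukey, 1964; Horowitz, 2001); here it is used to find the unobserved argument. Lists of exceptional functions similar in spirit to ours occur in Zhang and Hyvärinen (2009) and Schennach and Hu (2013).

Our proofs borrow three ideas: the connection of a planar web (Blaschke and Bol, 1938), Weierstrass's continuation of a function by an addition formula, and the study of linkages through their points at infinity (Hegedüs et al., 2013; Gallet et al., 2021).

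## 2 A framework with unknown scales

Let $X$ and $U$ take values in open intervals $\mathcal X$ and $\mathcal U$, the latter unknown. Let $Y(x)=(Y^{(1)}(x),\ldots,Y^{(p)}(x))$ be the potential outcomes, with $Y=Y(X)$. Baseline covariates are suppressed. The observed distribution consists of the law of $X$ and the law of $Y$ given $X=x$ for every $x\in\mathcal X$.

*Assumption 1* (Latent ignorability). For every $x$, $Y(x)$ and $X$ are independent given $U$.

*Assumption 2* (Positivity). For every $x$, the density $f(u\mid x)$ is positive on $\mathcal U$.

*Assumption 3* (Parallel outcomes). $Y^{(1)},\ldots,Y^{(p)}$ are independent given $(U,X)$.

Write $K_j(u,x)$ for the law of $Y^{(j)}$ given $(U,X)=(u,x)$, and $\mu_j(u,x)$ for its mean. Smooth means infinitely differentiable.

*Condition 1* (No interaction on an unknown scale). For each $j$ there are unknown smooth functions $g_j,a_j,b_j$, with $g_j'$ and $a_j'$ nowhere zero, such that
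$$g_j\{\mu_j(u,x)\}=a_j(u)+b_j(x).\tag{1}$$

We call $a_j$ the *confounding function* of outcome $j$. The outcome is *affected* if $b_j$ is not constant. The next condition takes care of the first identification step.

*Condition 2* (Outcome distributions). The model belongs to a specified one of the following classes.

(a) $p\ge2$ and the outcomes are Poisson given $(U,X)$.

(b) $p\ge3$ and the outcomes are Gaussian given $(U,X)$, with unknown variances $\sigma_j^2(X)$.

(c) $p\ge3$ and the following hold conditionally on each $X=x$. First, $E\{\delta(U)\mid Y^{(1)}\}=0$ implies $\delta(U)=0$ for square-integrable $\delta$. Second, there is a bounded vector-valued function $h$ such that $\lambda(u)=E\{h(Y^{(3)})\mid U=u\}$ is one-to-one, and every monomial $\lambda(U)^n$ equals $E\{r_n(Y^{(2)})\mid U\}$ for some square-integrable $r_n$.

Class (c) is nonparametric. It uses completeness and bridge functions in the manner of Miao et al. (2018), and neither $h$ nor $r_n$ need be known. The only role of Condition 2 is to determine the law of $(K_1,\ldots,K_p)(U,x)$ given $X=x$. Our contribution concerns the matching step, which the following lemma reduces to a functional equation.

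**Lemma 1.** *Suppose that two models, the second marked by tildes, satisfy Assumptions 1–3 and Conditions 1–2 and have the same observed distribution. Then there is a smooth function $G$, with each $G(\cdot,x)$ a diffeomorphism from $\mathcal U$ onto $\tilde{\mathcal U}$, such that $(G(U,x),Y)$ and $(\tilde U,Y)$ have the same law given $X=x$. Moreover, with $\psi_j=\tilde g_j\circ g_j^{-1}$,*
$$\tilde a_j\{G(u,x)\}+\tilde b_j(x)=\psi_j\{a_j(u)+b_j(x)\},\qquad j=1,\ldots,p.\tag{2}$$
*Conversely, given one model and such a solution of (2), taking $G(U,X)$ as the confounder gives a second model with the same observed distribution.*

We call a model *identifiable* if $G$ is free of $x$ for every competing model. The two confounders then differ only in their labels. By the g-formula, the law of $Y(x)$ given $X=x'$ is then identified for all $x$ and $x'$, and hence so is the law of $Y(x)$.

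## 3 Nonparametric identification

The idea is easiest to see when the dose–response curves are known to be linear, $b_j(x)=\beta_jx$ with $\beta_1\beta_2\ne0$. Code $U$ so that $a_1(u)=u$, and write $a_2=\phi$. For each $x$, the first step recovers the curve traced by $(\mu_1,\mu_2)$ as $u$ varies. Wherever $\beta_1\phi'\ne\beta_2$, these curves are locally the level sets of an identified function $x=\xi(\mu_1,\mu_2)$.

With subscripts denoting partial derivatives, the ratio $\xi_{12}/(\xi_1\xi_2)$ does not change when each argument of $\xi$ is transformed separately. We may therefore compute it on the additive scales, which gives
$$\frac{\xi_{12}}{\xi_1\xi_2}=\frac{\beta_1\beta_2\,\phi''(u)}{\phi'(u)\{\beta_1\phi'(u)-\beta_2\}}.\tag{3}$$
The left side is identified, and the right side depends on $u$ alone. Where the right side is strictly monotone, its level sets match latent values across nearby exposure levels. In the linear model it vanishes.

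When $b_1$ and $b_2$ are unknown, the left side of (3) also depends on $x$, and there are more exceptions. To list them, call the functions $a$, $e^{ka}$ and $\tan(ka)$, with $k>0$, *elementary scales*. We say that $(a_1,a_2)$ is *exceptional* on an interval if it is of one of two types there.

- *Projective type.* For some elementary scales $\tau_1,\tau_2$ and some real Möbius transformation $M$, we have $\tau_2(a_2)=M\{\tau_1(a_1)\}$.
- *Translation type.* In some smooth coordinate $t=t(u)$, each of $a_1$ and $a_2$ is an affine function of one of
$$t,\qquad \log|t+c|,\qquad e^{mt},\qquad \log|e^{mt}+c|.$$
The form and the constants may differ between the two outcomes.

In either case, $a_2\circ a_1^{-1}$ belongs to one of finitely many parametric families.

*Condition 3* (A non-exceptional pair). There are two outcomes $j$ and $k$, not necessarily known, such that neither $b_j$ nor $b_k$ is constant on any interval, and $(a_j,a_k)$ is not exceptional on any interval.

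**Theorem 1.** *A model satisfying Assumptions 1–3 and Conditions 1–3 is identifiable among all models satisfying Assumptions 1–3 and Conditions 1–2. In particular, the law of $Y(x)$ is identified for every $x$.*

The theorem places no restriction on $f(u\mid x)$ beyond positivity, and $a_j$ may be bounded or unbounded. The proof shows that a solution of (2) with $G_x\ne0$ either is degenerate or forces an addition formula for the derivative of $a_2\circ a_1^{-1}$. Degenerate solutions give the translation type. Otherwise, that derivative and the derivative of the inverse map both extend meromorphically to the complex plane, and this gives the projective type.

The analysis of (2) is local, and at that level the list cannot be shortened.

**Proposition 1.** *If $(a_1,a_2)$ is exceptional near $u_0$, then there are $b_1,b_2$ with non-zero derivatives for which (2), with $p=2$, has a solution near $(u_0,x_0)$ with $G_x\not\equiv0$.*

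*Remark 1.* Neither a lower bound on the confounding nor a large number of outcomes removes the exceptions. Let $\mathcal U=\mathcal X=(0,\infty)$ and $\mu_j=u^{m_j}+x^{m_j}$, with distinct $m_j>0$. Putting $v=u/x$ gives
$$\log\mu_j=\log(1+v^{m_j})+m_j\log x.$$
Condition S4 of Zhou et al. (2020) thus holds for $U$ with the identity link, and for $U/X$ with the log link. The resulting mean potential outcomes are $E(U^{m_j})+x^{m_j}$ and $[1+E\{(U/X)^{m_j}\}]x^{m_j}$.

*Remark 2.* A binary exposure does not suffice. If $\mathcal X=\{0,1\}$ and each $a_j$ has range $\mathbb R$, then no effect has an identified sign, whatever the confounding functions and the number of outcomes; see §S1.

## 4 Identification under unbounded confounding

We now consider confounding that is unbounded in both directions, the case excluded by Condition S4. Here Theorem 1 can be sharpened to a necessary and sufficient condition.

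*Condition 4* (Analytic, unbounded confounding). In all models under consideration, $g_j,a_j,b_j$ are real analytic. In the true model, $a_j(\mathcal U)=\mathbb R$ for every $j$.

Two affected outcomes have the *same shape* if their confounding functions are affine functions of each other. Two outcomes are *distinct* if the mean $\mu_j(u,x)$ of one is not a function of the mean of the other.

**Theorem 2.** *Suppose that Assumptions 1–3 and Conditions 1, 2 and 4 hold.*

*(i) If all affected outcomes have the same shape, the model is not identifiable. For any given $j$, there are observationally equivalent models in which $\mu_j$ is increasing, constant and decreasing in $x$.*

*(ii) If two affected outcomes have different shapes and there are three pairwise distinct outcomes, the model is identifiable.*

*(iii) If affected outcomes $j$ and $k$ have different shapes, the model is identifiable even without three distinct outcomes unless, after affine transformations of $a_j$ and $a_k$,*
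$$\tan(a_k/2)=\rho\tan(a_j/2)\quad\text{for some }\rho>0,\ \rho\ne1.\tag{4}$$
*For every such $\rho$, there is a non-identifiable model with two outcomes.*

In case (i), after recoding $U$, the model is
$$\mu_j(u,x)=F_j\{u+c_j(x)\},\qquad u\in\mathbb R,\quad j=1,\ldots,p.\tag{5}$$
With three distinct outcomes, (5) is therefore the only non-identifiable model. It contains the linear structural equation model with one confounder, and its generalized linear versions. Such models need an extra restriction, such as sparsity, because their confounding functions are proportional. Any departure from proportionality among the affected outcomes restores identification.

The number three has a geometric explanation. When shapes differ, a solution of (2) that depends on $x$ describes a motion of a rigid body in the hyperbolic plane. Each distinct outcome ties the body to a fixed point by a bar. Two bars leave the freedom of a four-bar linkage, which gives (4). Three bars leave none.

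## 5 Discussion

With parallel outcomes and a continuous exposure, it is generally enough to assume that interaction is absent on *some* scale for each outcome. Our assumptions and those of Zhou et al. (2020, Theorem S1) are not nested. They need additivity for only one outcome, allow a discrete exposure, and use completeness conditions in place of Condition 2. We need neither their known link nor their bound.

We have treated identification only. Formula (3) involves second derivatives of a deconvolved object, which suggests that estimation will be difficult near model (5). We leave open the rates of estimation, exposures with finitely many but at least three levels, and vector-valued confounders.

# Supplementary material

Section S1 contains the counterexamples and §S2 proves Lemma 1. Sections S3 and S4 state and prove further lemmas. Sections S5 and S6 prove the theorems. Throughout, $A_j=\partial_u/a_j'(u)$, and $e^{sA}$ is the time-$s$ flow of a vector field $A$. Thus $a_j(e^{sA_j}u)=a_j(u)+s$.

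## S1 Counterexamples

### S1.1 Proof of Proposition 1

Let $\tilde A_1,\tilde A_2$ be non-vanishing vector fields near $u_0$, and define $\tilde a_j$ by $\tilde A_j\tilde a_j=1$. If
$$G(\cdot,x)=e^{-\tilde b_j(x)\tilde A_j}\circ e^{b_j(x)A_j},\qquad j=1,2,\tag{S1}$$
then (2) holds with $\psi_j=\tilde a_j\circ a_j^{-1}$. We take $x_0=0$.

For the translation type, put $Z=d/dt$ and $G(\cdot,x)=e^{xZ}$. If $Z=cA_j$ for a constant $c$, take $\tilde A_j=A_j$, $b_j=x$ and $\tilde b_j=(1-c)x$. Otherwise, inspection of the listed forms shows that $Z$ and $A_j$ span a two-dimensional Lie algebra. Put $\tilde A_j=A_j+cZ$ for a small $c\ne0$. The inverse function theorem in the corresponding local group solves (S1), with $b_j'(0)=\tilde b_j'(0)=-1/c$.

For the projective type, we may assume that $A_1$ and $A_2$ are linearly independent, since otherwise the pair is of translation type. In the coordinate $z=\tau_j(a_j)$, the field $A_j$ is $\partial_z$, $kz\partial_z$ or $k(1+z^2)\partial_z$. Möbius transformations preserve the Lie algebra $\mathfrak g=\operatorname{span}\{1,z,z^2\}\partial_z$, so both fields lie in one copy of $\mathfrak g$.

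Choose $\tilde A_1,\tilde A_2\in\mathfrak g$ near $A_1$ so that any three of the four fields are linearly independent. Equating the two right sides of (S1) gives an equation in a three-dimensional group. Its linearization at zero is
$$b_1A_1-\tilde b_1\tilde A_1=b_2A_2-\tilde b_2\tilde A_2.$$
This system has rank three, and its kernel is spanned by a vector with no zero entry. The implicit function theorem gives an analytic curve of solutions tangent to that vector, which we parametrize by $x$. At $x=0$, we have $G_x\partial_u=b_1'A_1-\tilde b_1'\tilde A_1\not\equiv0$. ∎

### S1.2 The counterexample in Theorem 2(iii)

Take $\mathcal U=\mathbb R$ and $a_1=u$, and let $a_2$ be a continuous solution of (4). Then
$$A_1=\partial_u,\qquad A_2=\frac{1+\rho^2+(1-\rho^2)\cos u}{2\rho}\,\partial_u.$$
Both fields lie in $\mathfrak g=\operatorname{span}\{1,\cos u,\sin u\}\partial_u$. This algebra generates a three-dimensional group of analytic diffeomorphisms of $\mathbb R$, and its elements near $A_1$ vanish nowhere. The projective construction in §S1.1 is therefore valid for all $u\in\mathbb R$. Reparametrize the curve of solutions by $\mathcal X$, take Poisson outcomes with $\mu_j=\exp(a_j+b_j)$, and apply the converse in Lemma 1.

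### S1.3 Binary exposures

Put $c_j=b_j(1)-b_j(0)$ and $B_j=e^{c_jA_j}$, so that $\mu_j(u,1)=\mu_j(B_ju,0)$. Orient each $a_j$ to be increasing, and let $S$ be the composition of the maps $e^{(|c_j|+1)A_j}$, $j=1,\ldots,p$. Then $B_jSv>v$ and $B_jS^{-1}v<v$ for all $j$ and $v$.

Define $\tilde U=U$ when $X=0$ and $\tilde U=S^{-1}U$ when $X=1$. Then $\tilde\mu_j(v,1)=\tilde\mu_j(B_jSv,0)$. An increasing diffeomorphism of an open interval without fixed points is smoothly conjugate to a translation. Hence there is a diffeomorphism $\tilde a_j$ with $\tilde a_j(B_jSv)=\tilde a_j(v)+1$, and (1) holds with $\tilde g_j=\tilde a_j\circ\mu_j(\cdot,0)^{-1}$ and $\tilde b_j(x)=x$. In this model the effect on outcome $j$ has the sign of $\partial_u\mu_j$. Replacing $S$ by $S^{-1}$ reverses every sign.

## S2 Proof of Lemma 1

We condition on $X=x$ and first show that $K=(K_1,\ldots,K_p)(U,x)$ has the same law in both models.

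*Class (a).* The generating function of $Y$ is $E\exp\{-\sum_j(1-s_j)\mu_j\}$. It determines the Laplace transform of $(\mu_1,\ldots,\mu_p)$ on a cube, and hence its law.

*Class (b).* Take any three outcomes and cancel the common Gaussian factor in their characteristic functions. Then $\mu+Z$ and $\tilde\mu+\tilde Z$ have the same law, where the independent Gaussian errors $Z_j$ and $\tilde Z_j$ have variances $(\sigma_j^2-\tilde\sigma_j^2)_+$ and $(\tilde\sigma_j^2-\sigma_j^2)_+$.

One of the two error vectors, say $Z$, has two zero coordinates. Those two coordinates of $\mu+Z$ lie on the graph of a strictly monotone function, so the same coordinates of $\tilde Z$ must vanish. In the third coordinate, one of the two errors is zero, and the same argument shows that the other is zero too. Thus the variances agree, and so do the laws of $\mu$ and $\tilde\mu$.

*Class (c).* Take $h$ and $r_n$ from the first model, with $r_0=1$, and put $\tilde\lambda=E\{h(Y^{(3)})\mid\tilde U\}$. For each unit multi-index $e_l$, the first model gives the observable identity
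$$E\{r_{n+e_l}(Y^{(2)})-r_n(Y^{(2)})h_l(Y^{(3)})\mid Y^{(1)}\}=0.$$
Conditional independence and completeness in the second model then give $E\{r_n(Y^{(2)})\mid\tilde U\}=\tilde\lambda^n$, by induction on $n$. For bounded $k=k(Y^{(1)})$, it follows that $E(k\lambda^n)=E(kr_n)=E(k\tilde\lambda^n)$. Since $h$ is bounded, $(Y^{(1)},\lambda)$ and $(Y^{(1)},\tilde\lambda)$ have the same law. Hence
$$\|E(k\mid U)\|_2=\|E(k\mid\lambda)\|_2=\|E(k\mid\tilde\lambda)\|_2\le\|E(k\mid\tilde U)\|_2.$$
Exchanging the models shows that equality holds, so $E(k\mid\tilde U)$ is a function of $\tilde\lambda$. These conditional means are dense in $L^2(\tilde U)$ by completeness. Therefore $\tilde\lambda$ generates the same $\sigma$-field as $\tilde U$, up to null sets.

We may thus use $\lambda$ and $\tilde\lambda$ as the latent variables, and they have the same joint law with $Y^{(1)}$. For $j\ne1$ and bounded $k_j$, completeness now determines $E\{k_j(Y^{(j)})\mid\lambda\}$ from $E\{k_j(Y^{(j)})\mid Y^{(1)}\}$. So $K$ has the same law in both models.

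*Construction of $G$.* By positivity, $\mu_j(\mathcal U,x)$ is the interior of the support of $\mu_j(U,x)$. It therefore equals $\tilde\mu_j(\tilde{\mathcal U},x)$. Define
$$G(u,x)=\tilde a_1^{-1}[\tilde g_1\{\mu_1(u,x)\}-\tilde b_1(x)].$$
This function is smooth, and is a diffeomorphism onto $\tilde{\mathcal U}$ for each $x$. Since $G(U,x)$ and $\tilde U$ are the same function of $K$ and $\tilde K$, the pairs $(G(U,x),K)$ and $(\tilde U,\tilde K)$ have the same law. Thus $K_j(u,x)=\tilde K_j\{G(u,x),x\}$ for almost every $u$. Taking means and using continuity gives (2).

Conversely, let $\tilde U=G(U,X)$, and generate potential outcomes from the law of $Y$ given $(\tilde U,X=x)$, independently of $X$ given $\tilde U$. Then Assumption 1 holds by construction. Assumptions 2–3 and Condition 2 are unchanged by relabelling within exposure levels. Condition 1 follows from (2) with $\tilde g_j=\psi_j\circ g_j$. ∎

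## S3 Lemmas

Suppose that (2) holds for $j=1,2$. Put $\theta_j=a_j(u)+b_j(x)$, $\phi=a_2\circ a_1^{-1}$ and $\tilde\phi=\tilde a_2\circ\tilde a_1^{-1}$. A *fibre* is a segment of the $(u,x)$-plane on which $x$ is constant. Define
$$T=\partial_x,\qquad \tilde T=\partial_x-\frac{G_x}{G_u}\partial_u,\qquad \tilde A_j=\frac{\partial_u}{\tilde a_j'(G)G_u}.$$
The last two are the counterparts of $T$ and $A_j$ in the coordinates $(G,x)$. By (2), the unique field $D_j$ with $D_jx=1$ and $D_j\theta_j=0$ is
$$D_j=T-b_j'A_j=\tilde T-\tilde b_j'\tilde A_j.$$
The field $A_j$ commutes with $T$ and $D_j$, and $\tilde A_j$ commutes with $\tilde T$ and $D_j$. Also, $A_1=\phi'(a_1)A_2$ and $A_j=\psi_j'(\theta_j)\tilde A_j$. Put
$$H=D_1-D_2=b_2'A_2-b_1'A_1,\qquad W=T-\tilde T=b_j'A_j-\tilde b_j'\tilde A_j.\tag{S2}$$
Both fields are tangent to fibres, and $W$ vanishes exactly where $G_x$ does. Where $H$ and $W$ are non-zero, define functions $\Gamma$ and $\Gamma^*$ by
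$$[D_1,D_2]=\Gamma H,\qquad [T,\tilde T]=\Gamma^*W.$$
The function $\Gamma$ is the left side of (3).

Two fields *span a Lie algebra* on a fibre if their bracket is a linear combination of them with constant coefficients there. A map $\chi$ is *projective from $\tau$ to $\tau^-$* if $\tau^-\circ\chi=M\circ\tau$ for a real Möbius transformation $M$.

**Lemma 2.** *If $b_1'b_2'G_x\ne0$ at some point, then there is a non-empty open set on which $b_1'b_2'G_x\ne0$ and one of the following holds.*

*(i) $A_1$ and $A_2$ span a Lie algebra on each fibre.*

*(ii) $\tilde b_1'\tilde b_2'\ne0$, and $A_j$ and $\tilde A_j$ span a Lie algebra on each fibre, for $j=1,2$.*

*(iii) $\tilde b_1'\tilde b_2'\ne0$, $W\Gamma^*\ne0$, and none of $\phi,\tilde\phi,\psi_1,\psi_2$ is affine. There are elementary scales $\tau_j,\tilde\tau_j$ such that $\phi$ is projective from $\tau_1$ to $\tau_2$, $\tilde\phi$ from $\tilde\tau_1$ to $\tilde\tau_2$, and $\psi_j$ from $\tau_j$ to $\tilde\tau_j$.*

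**Lemma 3.** *Let $P$ be holomorphic near a real point $a_0$, and let $d$ be a fixed integer. Suppose that for every small real $\epsilon$, the function $P(a+\epsilon)$ is, for real $a$ near $a_0$, a ratio of polynomials of degree at most $d$ in $P(a),\ldots,P^{(d)}(a)$, whose denominator does not vanish identically in $a$. Then $P$ extends meromorphically to $\mathbb C$.*

For $\omega>0$ and $L=\{0\}$, $\mathrm i\omega\mathbb Z$ or $\omega\mathbb Z$, let $\tau_L(a)$ be $a$, $\exp(2\pi a/\omega)$ or $\tan(\pi a/\omega)$, respectively. Each $\tau_L$ identifies $\mathbb C/L$ with the Riemann sphere minus one or two points.

**Lemma 4.** *Let $\chi$ be a non-affine analytic diffeomorphism between real intervals. Suppose that $\chi'$ and $(\chi^{-1})'$ extend meromorphically to $\mathbb C$, with groups of periods $L$ and $L^-$. Then both groups have one of the forms above, and $\chi$ is projective from $\tau_L$ to $\tau_{L^-}$.*

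**Lemma 5.** *Let $z_1,z_2,z_3$ be distinct points of the hyperbolic plane, and likewise $w_1,w_2,w_3$. Only finitely many orientation-preserving isometries $\gamma$ give prescribed values to the three distances $\operatorname{dist}(\gamma z_j,w_j)$.*

## S4 Proofs of the lemmas

### S4.1 Proof of Lemma 2

The system has three symmetries. We may exchange the two outcomes, and we may exchange the two models. We may also rewrite the system as
$$\theta_2-b_2=\phi(\theta_1-b_1),\qquad \psi_2(\theta_2)-\tilde b_2=\tilde\phi\{\psi_1(\theta_1)-\tilde b_1\}.$$
Locally this again has the form (2), with $\theta_1$ in place of $u$ and $\theta_2$ in place of $G$. We call this *duality*. It exchanges $(T,\tilde T)$ with $(D_1,D_2)$, $(H,\Gamma)$ with $(W,\Gamma^*)$, $(\phi,\tilde\phi)$ with $(\psi_1,\psi_2)$, and $A_2$ with $\tilde A_1$. It replaces $(b_1,b_2,\tilde b_1,\tilde b_2)$ by $-(b_1,\tilde b_1,b_2,\tilde b_2)$.

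By shrinking the open set, we may assume that each of finitely many smooth functions vanishes either everywhere or nowhere on it. If $H\equiv0$, then (i) holds. So assume that $H\ne0$.

*Step 1: two identities.* Define $f$ by $b_2'A_2=fH$, so that $b_1'A_1=(f-1)H$. Put $\kappa_j=b_j''/b_j'$ and $\nu=\kappa_2-\kappa_1$; these are functions of $x$. We have $[D_j,H]=-\Gamma H$ and $[D_j,b_j'A_j]=\kappa_jb_j'A_j$. Therefore
$$D_1f=(\Gamma+\kappa_1)(f-1),\qquad D_2f=(\Gamma+\kappa_2)f.$$
Subtracting gives
$$Hf=-\Gamma-\kappa_1-\nu f.\tag{S3}$$
Differentiating again gives
$$[D_1,D_2]f=f(H\Gamma+\nu')+D_2\Gamma+\kappa_1'-(\Gamma+\kappa_1)(\Gamma+\kappa_2).$$
The left side equals $\Gamma Hf$. Using (S3), we obtain
$$f\Delta=\kappa_2\Gamma+\kappa_1\kappa_2-\kappa_1'-D_2\Gamma,\qquad \text{where }\Delta=H\Gamma+\nu\Gamma+\nu'.\tag{S4}$$
If $\tilde b_1'\tilde b_2'\ne0$, the same identities hold for $\tilde f,\tilde\kappa_j,\tilde\nu,\tilde\Delta$, with the same $D_j$, $H$ and $\Gamma$.

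*Step 2: degenerate cases.* By (S3),
$$[(f-1)H,fH]=-(Hf)H=(\Gamma+\kappa_1)H+\nu fH.$$
Hence $H\Gamma\equiv0$ implies (i).

If $\tilde b_1'\equiv0$, then $D_1=\tilde T$ and $H=\tilde b_2'\tilde A_2$. So $\Gamma=-\tilde b_2''/\tilde b_2'$ and $H\Gamma\equiv0$. The case $\tilde b_2'\equiv0$ is symmetric. If $\tilde b_1'\tilde b_2'\ne0$ and $W\Gamma^*\equiv0$, then the bracket calculation, applied to both models of the dual system, gives (ii).

We may now assume that $H$, $W$, $H\Gamma$, $W\Gamma^*$ and all $b_j',\tilde b_j'$ vanish nowhere. These assumptions are invariant under the three symmetries. If $\phi$ were affine, then $f$ would be constant on fibres, and so would $\Gamma$ by (S3). Thus $\phi$ is not affine, and by symmetry neither are $\tilde\phi,\psi_1,\psi_2$.

*Step 3: $\Delta$ does not vanish identically on any open set.* Let $c(x)$ denote a function of $x$ that may change from line to line. If $\Delta=0$ on an open set, then (S4) gives
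$$H\Gamma=-\nu\Gamma-\nu',\qquad D_2\Gamma=\kappa_2\Gamma+c(x).$$
Substituting these in $[D_2,H]\Gamma=-\Gamma H\Gamma$ yields $\nu\Gamma^2+2\nu'\Gamma=c(x)$. As $\Gamma$ is not constant on any fibre, $\nu=\nu'=0$. Then $H\Gamma=0$, a contradiction. After shrinking, we may assume that $\Delta$ and all its images under the symmetries vanish nowhere.

*Step 4: analyticity.* Subtracting the two versions of (S4) gives
$$\tilde f\tilde\Delta-f\Delta=(\tilde\kappa_2-\kappa_2)\Gamma+c(x).\tag{S5}$$
The coefficient of $H\Gamma$ in (S5) is $\tilde f-f$, which is non-zero because $W=(f-\tilde f)H$. On a fixed fibre, choose $t$ with $H=d/dt$. The two versions of (S3), together with (S5), form an analytic system of first-order differential equations for $(f,\tilde f,\Gamma)$. These functions are therefore analytic in $t$.

Since $da_1/dt=b_1'/(f-1)$ and $da_2/dt=b_2'/f$, both $a_1$ and $a_2$ are analytic in $t$ with non-zero derivatives. The same holds for $\tilde a_1(G)$ and $\tilde a_2(G)$. Hence $\phi,\tilde\phi,\psi_1,\psi_2$ are analytic on the intervals under consideration.

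*Step 5: an addition formula.* Put $P=\phi'$ and $Q=\psi_1'$. On a fibre with coordinate $a=a_1$,
$$f=\frac{b_2'}{b_2'-b_1'P(a)},\qquad H=\frac{b_1'}{f-1}\frac{d}{da},\qquad Q\{a+b_1(x)\}=\frac{\tilde b_1'(f-1)}{b_1'(\tilde f-1)}.$$
By (S3), $\Gamma$ and $H\Gamma$ are rational in $P,P',P''$. Since $\tilde\Delta\ne0$, equation (S5) shows that $\tilde f$ is too. This gives the first identity below, and duality gives the second:
$$Q\{a+b_1(x)\}=R_x\{P(a),P'(a),P''(a)\},\qquad P\{s-b_1(x)\}=R_x^*\{Q(s),Q'(s),Q''(s)\}.\tag{S6}$$
Here $R_x$ and $R_x^*$ are rational functions. Their degrees are bounded independently of $x$, and their denominators do not vanish at the displayed arguments.

Fix a point $(a_0,x_0)$ of the open set. Apply the second identity at $x_0$ with $s=a+b_1(x)$, and substitute the first identity and its derivatives in $a$. This expresses $P\{a+b_1(x)-b_1(x_0)\}$ as a rational function of bounded degree in $P(a),\ldots,P^{(4)}(a)$. The shift ranges over a neighbourhood of zero because $b_1'\ne0$. By Lemma 3, $P$ extends meromorphically to $\mathbb C$. By (S6), so does $Q$, and the two functions have the same group of periods $L_1$.

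Exchanging outcomes and models gives the same conclusion for the pairs
$$\{(\phi^{-1})',\psi_2'\},\qquad\{\tilde\phi',(\psi_1^{-1})'\},\qquad\{(\tilde\phi^{-1})',(\psi_2^{-1})'\}.$$
Call their groups of periods $L_2,\tilde L_1,\tilde L_2$. Applying Lemma 4 to each of the four maps proves (iii), with $\tau_j=\tau_{L_j}$ and $\tilde\tau_j=\tau_{\tilde L_j}$. ∎

### S4.2 Proof of Lemma 3

Let $P$ be holomorphic for $|a-a_0|<2r$. Let $e_1,\ldots,e_n$ be a basis of the space $\mathcal V$ of functions that are complex polynomials of degree at most $d$ in $P,\ldots,P^{(d)}$. Consider the Wronskian in $a$ of the $2n$ functions $e_l(a)$ and $P(a+\epsilon)e_l(a)$. It is holomorphic for $|a-a_0|<r$ and $|\epsilon|<r$. It vanishes for small real $\epsilon$, and hence identically.

Holomorphic functions with zero Wronskian are linearly dependent. So for every complex $|\epsilon|<r$, there are $M_\epsilon,N_\epsilon\in\mathcal V$, not both zero, with $P(\cdot+\epsilon)M_\epsilon=N_\epsilon$. Necessarily $M_\epsilon\ne0$.

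Suppose that $P$ is meromorphic on the disc of radius $\ell\ge2r$ about $a_0$. Then $(N_\epsilon/M_\epsilon)(a-\epsilon)$ is meromorphic on the disc of radius $\ell$ about $a_0+\epsilon$, and agrees with $P$ near $a_0$. Any two of these discs have a convex intersection containing $a_0$, so the extensions agree. Together they extend $P$ to the disc of radius $\ell+r$ about $a_0$. Iterating proves the lemma. ∎

### S4.3 Proof of Lemma 4

Write $P=\chi'$ and $P^-=(\chi^{-1})'$, and let $Z$ be the set of poles of $P$. As a primitive of $P$, the map $\chi$ continues along every path in $\mathbb C\setminus Z$. Every branch satisfies
$$P^-\{\chi(a)\}P(a)=1.\tag{S7}$$
At a zero of $P$ of order $n\ge1$, the map $\chi$ would have local degree $n+1$. The order of the pole of $P^-\circ\chi$ would then be a multiple of $n+1$, whereas (S7) makes it $n$. So $P$ has no zeros, and by symmetry neither does $P^-$.

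Thus $1/P$ and $1/P^-$ are non-constant entire functions, and their groups of periods are discrete of rank at most one. These groups are invariant under complex conjugation, so they have the stated forms.

Let $\chi_1$ and $\chi_2$ be branches near $a$ and $a'$, and put $c=\chi_1(a)-\chi_2(a')$. We claim that $a-a'\in L$ if and only if $c\in L^-$.

- If $a-a'\in L$, then $\chi_1(a+h)=\chi_2(a'+h)+c$ for small $h$. Equation (S7) shows that $c$ is a period of $P^-$.
- If $c\in L^-$, then $\chi_1(a+h)$ and $\chi_2(a'+h)+c$ solve $y'=1/P^-(y)$ with the same initial value. They coincide, so $a-a'$ is a period of $P$.

Hence $\chi$ induces a well-defined injective holomorphic map from $(\mathbb C\setminus Z)/L$ to $\mathbb C/L^-$. View both spaces inside the Riemann sphere through $\tau_L$ and $\tau_{L^-}$. An injective holomorphic map into the sphere extends across isolated punctures by the Casorati–Weierstrass theorem, and remains injective by the open mapping theorem. Apply this first to the discrete set $Z/L$, and then to the one or two remaining points. The result is an injective holomorphic map of the sphere, hence a Möbius transformation. It is real because it maps a real interval into the real projective line. ∎

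### S4.4 Proof of Lemma 5

Use the upper half-plane, where $\gamma z=(az+b)/(cz+d)$ with real coefficients and $ad-bc>0$. Prescribing the $j$th distance prescribes $|\gamma z_j-w_j|^2/\operatorname{Im}(\gamma z_j)$. So, for constants $k_j$,
$$\{az_j+b-w_j(cz_j+d)\}\{a\bar z_j+b-\bar w_j(c\bar z_j+d)\}=k_j(ad-bc),\qquad j=1,2,3.$$
These equations define an algebraic subset of complex projective three-space. If it were infinite, it would have positive dimension and would meet the quadric $ad-bc=0$.

At such a point, $(a,b,c,d)=(\eta_1\zeta_1,\eta_1\zeta_2,\eta_2\zeta_1,\eta_2\zeta_2)$ for non-zero $\eta,\zeta\in\mathbb C^2$. The $j$th equation becomes
$$(\zeta_1z_j+\zeta_2)(\zeta_1\bar z_j+\zeta_2)(\eta_1-\eta_2w_j)(\eta_1-\eta_2\bar w_j)=0.$$
The six points $z_j,\bar z_j$ are distinct, so a factor involving $\zeta$ vanishes for at most one $j$. The same holds for $\eta$. At most two of the three equations can hold, a contradiction. ∎

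## S5 Proof of Theorem 1

Label the outcomes in Condition 3 as 1 and 2. Take any competing model, with $G$ as in Lemma 1, and suppose that $G_x\not\equiv0$. Since $b_1'b_2'\ne0$ on a dense open subset of $\mathcal X$, Lemma 2 applies.

In case (iii), $(a_1,a_2)$ is of projective type on an interval.

In case (i), put $t=a_1$. In case (ii), fix a fibre and choose $t$ with $W=d/dt$. In both cases $d/dt$ and $A_j$ span a Lie algebra for $j=1,2$. For case (ii), this holds because, by (S2), their span is either one-dimensional or equal to that of $A_j$ and $\tilde A_j$.

Writing $A_j=k_j(t)\,d/dt$, we obtain $k_j'=\alpha_jk_j+\beta_j$ for constants $\alpha_j,\beta_j$. So $k_j$ is an affine function of $t$ or of $e^{\alpha_jt}$. Integrating $da_j/dt=1/k_j$ gives one of the four forms of the translation type.

Each case contradicts Condition 3. Hence $G_x\equiv0$. ∎

## S6 Proof of Theorem 2

For part (i), take the common confounding function as the new coordinate $u\in\mathbb R$, or take $a_1$ if no outcome is affected. The model then has the form (5), with $c_j=0$ for unaffected outcomes. For any analytic $s$, the relabelling $G=u+s(x)$ replaces each $c_j$ by $c_j-s$. The choices $s(x)=c_j(x)-\epsilon x$, with $\epsilon=-1,0,1$, prove the claim.

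For parts (ii) and (iii), suppose that two affected outcomes have different shapes and that a competing model has $G_x\not\equiv0$. Choose signs so that all $a_j$, $\tilde a_j$, $\psi_j$ and $G(\cdot,x)$ are increasing.

*Step 1: two facts.* Let $\chi$ be an increasing analytic diffeomorphism of $\mathbb R$.

(A) If $d/da$ and $\chi'(a)^{-1}d/da$ span a Lie algebra on an interval, then $\chi$ is affine.

Indeed, $k=1/\chi'$ satisfies $k'=\alpha k+\beta$ on that interval, and hence on $\mathbb R$. If $\alpha=0$, positivity makes $k$ constant. If $\alpha\ne0$ and $k$ is not constant, then $k$ grows exponentially in one direction. In that direction $\chi$ is bounded, which is impossible.

(B) If $\chi$ is not affine and is projective from $\tau$ to $\tau^-$ on an interval, then both scales are tangents.

Indeed, the identity $\tau^-\circ\chi=M\circ\tau$ extends to $\mathbb R$. In the projective line, the images of the three kinds of scale omit a point, a closed arc and nothing, respectively. So the two scales are of the same kind. If both are the identity, $M$ fixes $\infty$. If both are exponential, $M(z)=cz^{\pm1}$. In either case $\chi$ would be affine.

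In the situation of (B), rescale the argument and the value of $\chi$ so that both scales are $\tan(a/2)$. Then $e^{\mathrm i\chi(a)}=N(e^{\mathrm ia})$ for an automorphism $N$ of the unit disc with $N(0)\ne0$. The derivative $\chi'(a)=|N'(e^{\mathrm ia})|$ has least period $2\pi$.

*Step 2: only case (iii) of Lemma 2 can occur.* Take any two affected outcomes of different shapes, labelled 1 and 2. By analyticity, $b_1'b_2'\ne0$ on a dense set, so Lemma 2 applies. Fact (A), applied to $\phi$, excludes case (i).

In the other cases, $\tilde b_1$ and $\tilde b_2$ are not constant. Equation (2) gives $\tilde a_j(\tilde{\mathcal U})+\tilde b_j(x)=\psi_j(\mathbb R)$ for every $x$. An interval invariant under a non-zero translation is $\mathbb R$. So $\psi_1,\psi_2,\tilde\phi$ are diffeomorphisms of $\mathbb R$.

In case (ii), fact (A) makes $\psi_1$ and $\psi_2$ affine. By (S2), $W$ is then a non-zero constant multiple of both $A_1$ and $A_2$ on a fibre. This makes $\phi$ affine, a contradiction.

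So case (iii) holds, and by (B) all four scales are tangents. Up to rotations on both sides, the disc automorphism representing $\phi$ is $z\mapsto(z-r)/(1-rz)$ with $0<r<1$. This is (4) with $\rho=(1+r)/(1-r)$. Together with §S1.2, it proves part (iii).

*Step 3: every outcome is affected.* If $b_k$ were constant, then (S2) for outcome $k$ would give $W=-\tilde b_k'\tilde A_k$. Since $[\tilde T,W]=-\Gamma^*W$, we would have $\Gamma^*=-\tilde b_k''/\tilde b_k'$ wherever $W\ne0$. Then $W\Gamma^*=0$, contrary to case (iii).

*Step 4: a hyperbolic linkage.* Every outcome has a partner of a different shape, so Step 2 applies to all outcomes. The scales $\tau_j$ and $\tilde\tau_j$ are determined by the least periods of $\psi_j'$ and $(\psi_j^{-1})'$, so they do not depend on the partner. Rescale (1) for each outcome, in both models, so that all these scales are $\tan(a/2)$.

Any two outcomes either have different shapes or share a partner. Hence there are disc automorphisms $M_j,\tilde M_j,N_j$, with $N_j(0)\ne0$, such that
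$$e^{\mathrm ia_j}=M_j(e^{\mathrm ia_1}),\qquad e^{\mathrm i\tilde a_j}=\tilde M_j(e^{\mathrm i\tilde a_1}),\qquad e^{\mathrm i\psi_j(s)}=N_j(e^{\mathrm is}).$$
Equation (2) for $j=1$ shows that $e^{\mathrm i\tilde a_1(G)}=\gamma_x(e^{\mathrm ia_1})$, where $\gamma_x$ is a disc automorphism depending continuously on $x$. For general $j$, it gives
$$e^{\mathrm i\tilde b_j(x)}\tilde M_j(\gamma_xz)=N_j\{e^{\mathrm ib_j(x)}M_j(z)\}$$
on the unit circle, and hence for all $z$. Put $z_j=M_j^{-1}(0)$ and $w_j=\tilde M_j^{-1}(0)$. Evaluating at $z=z_j$ and at $z=\gamma_x^{-1}w_j$ yields
$$\tilde M_j(\gamma_xz_j)=e^{-\mathrm i\tilde b_j(x)}N_j(0),\qquad M_j(\gamma_x^{-1}w_j)=e^{-\mathrm ib_j(x)}N_j^{-1}(0).\tag{S8}$$
By the first identity, $\gamma_xz_j$ stays on a hyperbolic circle centred at $w_j$. It takes infinitely many positions there, since $\tilde b_j$ is not constant.

*Step 5: distinct outcomes have different shapes.* Suppose that $a_k=\alpha a_j+c$. Both $a_j$ and $a_k$ increase by $2\pi$ when $a_1$ does, so $\alpha=1$. Then $M_k=e^{\mathrm ic}M_j$ and $z_k=z_j$. The circles about $w_j$ and $w_k$ have infinitely many common points, so $w_j=w_k$. The second identity in (S8) now shows that $b_k-b_j$ is constant. Thus $\mu_k$ is a function of $\mu_j$, and the two outcomes are not distinct.

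*Step 6: rigidity.* Take three pairwise distinct outcomes. By Step 5 their shapes differ, and by Step 2 none of the maps $a_k\circ a_j^{-1}$ or $\tilde a_k\circ\tilde a_j^{-1}$ between them is affine. If $z_j=z_k$, then $M_k\circ M_j^{-1}$ would be a rotation and $a_k\circ a_j^{-1}$ would be affine. So the three points $z_j$ are distinct, and likewise the three points $w_j$.

By Lemma 5, $\gamma_x$ takes finitely many values. Being continuous in $x$, it is constant. Hence $G_x\equiv0$, a contradiction. This proves part (ii). ∎
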